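# Minimax estimation of a discontinuous or multivariate distribution function under entropy loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best invariant estimator $d_0$ of a univariate distribution function is known to be minimax over the continuous distributions under two entropy losses. We remove the restrictions of continuity and dimension. Under the asymmetric entropy loss, $d_0$ is minimax over all distributions on the line if and only if the sample size $n$ is at least 5. Under the mirror image of this loss, the same holds for continuous distribution functions in every dimension $k\ge2$. Under the binomial-entropy loss, $d_0$ is minimax over all distributions on the line for every $n\ge1$, provided that jumps are evaluated at their midpoints. Without this convention, both atoms and higher dimension strictly increase the minimax risk. For this case we find the first two terms of the minimax risk as $n\to\infty$, and a single estimator that attains them.

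## 1. Introduction

Aggarwal (1955) studied the estimation of a continuous distribution function $F$ under losses that are invariant under monotone transformations, such as

$$L(F,d)=\int l(F(t),d(t))\,dF(t). \tag{1.1}$$

Minimaxity of the best invariant estimator was established by Yu and Chow (1991) and Yu (1992a) for weighted power losses, and by Yu and Phadia (1992) for the Kolmogorov–Smirnov loss. Mohammadi and van Zwet (2002) treated the asymmetric entropy loss and the binomial-entropy loss, which correspond to

$$l_1(x,y)=\frac xy-\ln\frac xy-1,\qquad l_2(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$

(We omit their factor $n$ in the second loss.) Let $K(t)$ be the number of observations $X_i\le t$ in a sample of size $n$. Their Theorem 3.2 and Remark 3.7 state that under either loss, and for every $n\ge1$,

$$d_0(t)=\frac{K(t)+1}{n+2}$$

is minimax over the continuous distribution functions on $\mathbf R$. Further losses were covered by Ning and Xie (2007), Stępień-Baran (2010) and Jafari Jozani et al. (2014).

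In these theorems $F$ is continuous and univariate, so that invariant estimators have constant risk. For wider classes there are the first-order asymptotic results of Dvoretzky et al. (1956) and Kiefer and Wolfowitz (1959). Phadia (1973) allowed arbitrary $F$ under quadratic losses with a fixed measure in place of $dF$. Brown (1988) studied admissibility for discrete $F$, and Yu (1992b) and Yu and Kuo (1995) related such problems to binomial ones. To our knowledge, the minimax problem for the two invariant entropy losses has not been treated when $F$ has jumps or is multivariate.

In this paper we consider these cases. Besides (1.1) we use two variants. In dimension $k\ge2$, $F(t)$ may vanish for $F$-almost every $t$, and then $l_1(F,d)$ is unsuitable. There we use the mirror image

$$\tilde L(F,d)=\int l(1-F(t),1-d(t))\,dF(t). \tag{1.2}$$

For continuous $F$ on the line, reversing the axis turns (1.2) into (1.1). For $l=l_2$ the two losses always coincide. On the line we also consider

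$$\bar L(F,d)=\int l_2\left(\frac{F(t-)+F(t)}2,\frac{d(t-)+d(t)}2\right)dF(t), \tag{1.3}$$

which equals the binomial-entropy loss when $F$ is continuous and treats the two ends of a jump alike.

In Section 2 we study the risk of $d_0$. In Section 3 we prove that, for $l=l_1$, $d_0$ is minimax over all distributions on $\mathbf R$ under (1.1), and over all continuous distribution functions on $\mathbf R^k$, $k\ge2$, under (1.2), exactly when $n\ge5$. We also prove that $d_0$ is minimax over all distributions on $\mathbf R$ for every $n$ under (1.3), and for no $n$ under (1.1) with $l=l_2$. In Section 4 we show that the minimax risk under the last loss is

$$\frac1{2n}-\kappa\,\frac{\ln n}{n^2}+O(n^{-2}),$$

where $\kappa$ is as follows.

| | continuous $F$ | arbitrary $F$ |
|---|---|---|
| $k=1$ | $1/6$ | $1/12$ |
| $k\ge2$ | $1/12$ | $0$ |

We also describe the passage from $1/6$ to $1/12$ on the line as the permitted size of the jumps grows.

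## 2. The risk of the best invariant estimator

Let $\mathscr D_k$ be the class of all distribution functions on $\mathbf R^k$ and $\mathscr C_k$ the subclass of continuous ones. For $0<h\le1$, let $\mathscr D(h)$ consist of those $F\in\mathscr D_1$ whose jumps are at most $h$. Thus $\mathscr D(1)=\mathscr D_1$. Vectors are ordered coordinatewise.

An estimator is a measurable function $d(t)=d(X_1,\dots,X_n;t)$ with values in $[0,1]$ that is symmetric in the observations and nondecreasing in $t$. We regard $l_1$ and $l_2$ as lower semicontinuous functions into $[0,\infty]$, defined on $(0,1]\times[0,1]$ and $[0,1]^2$ respectively, and $l$ stands for either. If $X_0$ is a further independent observation, the risk under (1.1) is

$$R(F,d)=E\,l(F(X_0),d(X_0)).$$

The risk under (1.2) is denoted by $\tilde R$. We write $M(\mathscr F)=\inf_d\sup_{F\in\mathscr F}R(F,d)$ and $q=1-p$.

For $0<u_0\le\dots\le u_n<1$ put $d_u(t)=u_{K(t)}$, $\tilde d_u(t)=1-u_{n-K(t)}$ and

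$$r_u(p)=E\,l(p,u_K),\qquad K\sim B(n,p).$$

Conditioning on $X_0$ gives

$$R(F,d_u)=E\,r_u(F(X_0)),\qquad \tilde R(F,\tilde d_u)=E\,r_u(1-F(X_0)). \tag{2.1}$$

For $u_i=u_i^0=(i+1)/(n+2)$ both estimators equal $d_0$, and we write $r$ for $r_u$. The constant risk of $d_0$ on $\mathscr C_1$ is $\rho_n=\int_0^1r(p)\,dp$. Both losses satisfy

$$E\,l(V,y)=E\,l(V,EV)+l(EV,y), \tag{2.2}$$

so Bayes estimates are posterior means.

We treat two problems together.

**Problem A.** The parameter space is $\mathscr D(h)$ and the loss is (1.1). Write $X_i=F^{-1}(U_i)$ with independent uniform variables $U_i$, and put $U=U_0$, $V=F(X_0)$. Then $U\le V\le U+h$.

**Problem B.** The parameter space is $\mathscr C_k$, $k\ge2$, and the loss is (1.2). Put $V=1-F(X_0)$ and $U=1-F_1(X_{01})$, where $X_{01}$ is the first coordinate of $X_0$ and $F_1$ is its distribution function, which is continuous.

In both problems $U$ is uniform on $(0,1)$, $U\le V\le1$, and the risk of $d_0$ is $E\,r(V)$. Moreover, let $0\le a<b\le1$, with $b-a\le h$ in Problem A. Then there is an $F$ for which, almost surely,

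$$V=b\ \text{ if }a<U<b,\qquad V=U\ \text{ otherwise}. \tag{2.3}$$

In Problem A, take the distribution of the variable defined by (2.3). In Problem B, take that of $(1-U,1-U',1-U,\dots,1-U)$, where $U'=a+b-U$ if $a<U<b$ and $U'=U$ otherwise. For the distribution of $F(X_0)$ in several dimensions, see Genest and Rivest (2001).

**Lemma 2.1.** *For $l=l_1$, the function $r$ is nonincreasing on $(0,1]$ if and only if $n\ge5$.*

*Proof:* We have

$$r(p)=\frac{n+2}{n+1}(1-q^{n+1})-\ln p+E\ln\frac{K+1}{n+2}-1.$$

Put $c_0=1$ and $c_i=1-i\ln(1+1/i)>0$ for $i\ge1$. Since $p\frac{d}{dp}Ef(K)=E[K\{f(K)-f(K-1)\}]$, we obtain

$$r'(p)=(n+2)q^n-p^{-1}Ec_K=-q^nQ_n(p/q),$$

where

$$Q_n(x)=\frac1x-1-n\ln2+\sum_{i=1}^n\gamma_ix^i,\qquad \gamma_i=\binom nic_i+\binom n{i+1}c_{i+1}>0.$$

To six decimals, $c_1,\dots,c_4$ are $0.306853$, $0.189070$, $0.136954$ and $0.107426$. Hence

$$Q_1(1)<-0.38,\quad Q_2(1)<-0.39,\quad Q_3(1/2)<-0.14,\quad Q_4(1/2)<-0.08,$$

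which settles the cases $n\le4$.

Now let $z=1/n\le1/5$. Then

$$\begin{aligned}
\gamma_1/n^2&=c_2/2+(c_1-c_2/2)z\ \ge\ 0.0945+0.2123z,\\
\gamma_2/n^3&=(1-z)\{c_3/6+(c_2/2-c_3/3)z\}\ \ge\ 0.0228+0.016z,\\
\gamma_3/n^4&=(1-z)(1-2z)\{c_4/24+(c_3/6-c_4/8)z\}\ \ge\ 0.0021.
\end{aligned}$$

Drop the terms with $i\ge4$, and use $\ln2<0.6932$ together with $y^2\ge4y-4$ and $y^3\ge12y-16$ for $y>0$. This gives

$$\begin{aligned}
\frac1nQ_n(y/n)&\ge\frac1y+(0.2109+0.2763z)y-0.818-1.064z\\
&\ge2\sqrt{0.2109+0.2763z}-0.818-1.064z.
\end{aligned}$$

The last expression is concave in $z$. It exceeds $0.1$ at $z=0$ and $0.001$ at $z=1/5$. Thus $Q_n>0$ for all $n\ge5$. $\square$

## 3. Minimaxity for discontinuous and multivariate distribution functions

Our lower bounds apply to procedures more general than estimators. A *rule* is a Markov kernel that assigns to $(x_0,\dots,x_n)$ a probability distribution on $[0,1]$, from which the estimate at $t=x_0$ is drawn. Neither symmetry nor monotonicity is required. The *pattern* of $(x_0,\dots,x_n)\in\mathbf R^{n+1}$ is the array of signs of the differences $x_i-x_j$. A rule on the line is *invariant* if it depends only on the pattern.

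The first lemma plays the part of Theorem 4 of Yu and Chow (1991). It uses the theorem of Ramsey (1930): if the $s$-element subsets of an infinite set are divided into finitely many classes, then some infinite subset has all its $s$-element subsets in one class. This way of reducing a procedure to comparisons goes back to Moran et al. (1985); see also Gravin et al. (2022).

**Lemma 3.1.** *Let $0<h\le1$. For every rule $d$ on the line there is an invariant rule $g$ such that*

$$R(F,g)\le\sup_GR(G,d)$$

*for every $F\in\mathscr D_1$ whose jumps are less than $h$. The supremum is over those $G\in\mathscr D(h)$ that are concentrated on finitely many positive integers.*

*Proof:* The probability measures on $[0,1]$ form a compact metric space under weak convergence. Partition it into finitely many cells of diameter at most $1/m$. For a pattern with $s$ distinct values, each set of $s$ positive integers is the set of values of exactly one vector with that pattern. Classify the set by the cell that contains the value of $d$ at this vector.

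Applying Ramsey's theorem to each pattern in turn, we obtain integers $0<z_{m1}<\dots<z_{mm}$ and an invariant rule $g_m$ that is within $1/m$ of $d$ on $\{z_{m1},\dots,z_{mm}\}^{n+1}$. Pass to a subsequence along which $g_m$ converges to an invariant rule $g$.

Let the largest jump of $F$ be $h'<h$. Put $X_i=F^{-1}(U_i)$, $V_i=F(X_i)$ and $Z_i=z_{m,\lceil mV_i\rceil}$, and let $G_m$ be the distribution function of $Z_i$. Since $U_i\le V_i\le U_i+h'$, the jumps of $G_m$ are at most $h'+1/m$, and

$$V_0\le G_m(Z_0)\le\lceil mV_0\rceil/m.$$

Also $X_i=F^{-1}(V_i)$, so the $V_i$ have the same pattern as the $X_i$. Almost surely, so do the $Z_i$ for all large $m$.

Consequently the pair formed by $G_m(Z_0)$ and the output of $d$ at $(Z_0,\dots,Z_n)$ converges in distribution to the pair formed by $F(X_0)$ and the output of $g$ at $(X_0,\dots,X_n)$. As $l$ is nonnegative and lower semicontinuous, $R(F,g)\le\liminf R(G_m,d)$. $\square$

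**Lemma 3.2.** *Let $k\ge2$. For every rule $d$ on $\mathbf R^k$ there is an invariant rule $g$ on the line such that*

$$R(F,g)\le\sup_{F^*\in\mathscr C_k}\tilde R(F^*,d)$$

*for every nondegenerate $F\in\mathscr D_1$.*

*Proof:* Let $Z_0,\dots,Z_n$ be a sample from a distribution $G$ on the positive integers. Take independent uniform variables $\xi_i$, and put

$$W_i=(\xi_i,1-\xi_i,\xi_i,\dots,\xi_i),\qquad X_i=W_i-Z_i(1,\dots,1).$$

The distribution function $F^*$ of $X_i$ has continuous marginals and so belongs to $\mathscr C_k$. Almost surely $X_1\le X_0$ if and only if $Z_1>Z_0$. Hence $1-F^*(X_0)=G(Z_0)$.

Let $d'$ be the rule that generates the $\xi_i$ and returns one minus the output of $d$ at $(X_0,\dots,X_n)$. It does not depend on $G$, and $R(G,d')=\tilde R(F^*,d)$. Apply Lemma 3.1 to $d'$ with $h=1$. $\square$

*Remark 3.1.* The supremum in Lemma 3.2 may be restricted to absolutely continuous distributions. At stage $m$ of the proof of Lemma 3.1, use the rule $d'$ obtained when $W_i$ is uniform on

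$$\bigcup_{j=1}^m\left(\tfrac{j-1}m,\tfrac jm\right)\times\left(1-\tfrac jm,1-\tfrac{j-1}m\right)\times(0,1)^{k-2}.$$

Then $F^*$ has a density and $|1-F^*(X_0)-G(Z_0)|\le1/m$, so the convergence in distribution is unaffected.

**Lemma 3.3.** *In each of Problems A and B, $d_0$ is minimax if and only if $r$ is nonincreasing on $(0,1]$. In that case the minimax risk is $\rho_n$.*

*Proof:* Let $F$ be uniform on $(0,1)$. Given a pattern with $K(X_0)=i$, the variable $F(X_0)$ is $\mathrm{Beta}(i+1,n-i+1)$, with mean $u_i^0$. By (2.2), every invariant rule has risk at least $\rho_n$ at this $F$. Lemmas 3.1 and 3.2 show that the minimax risk is at least $\rho_n$ in both problems. If $r$ is nonincreasing, then $E\,r(V)\le E\,r(U)=\rho_n$, and $d_0$ is minimax.

Suppose now that $r$ is not nonincreasing. Then $r'>0$ on some interval $(a,b)$, which may be taken arbitrarily short. By (2.3), the supremum $\bar R$ of the risk of $d_0$ exceeds $\rho_n$. There is a constant $C$ with $0\le r(p)\le C-\ln p$, so $r(V)\le C-\ln U$ and $\bar R<\infty$.

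The same bound shows that the contribution of $\{U\le a'\}$ to $E\,r(V)$ tends to zero with $a'$, uniformly in $F$. Since $r$ is uniformly continuous on $[a',1]$, there is an $\eta>0$ such that

$$E(V-U)\le\eta\quad\text{implies}\quad E\,r(V)\le(\bar R+\rho_n)/2. \tag{3.1}$$

We have $\partial l(x,y)/\partial y=(y-x)/v(y)$, where $v(y)=y^2$ for $l_1$ and $v(y)=y(1-y)$ for $l_2$. Put $u_i=u_i^0+\varepsilon v(u_i^0)$. For small $\varepsilon>0$ these numbers are increasing and lie in $(0,1)$. Uniformly in $p$,

$$r_u(p)=r(p)+\varepsilon E(u_K^0-p)+O(\varepsilon^2)=r(p)+\varepsilon\frac{1-2p}{n+2}+O(\varepsilon^2).$$

By (2.1) and (3.1), the risk of $d_u$ in Problem A, or of $\tilde d_u$ in Problem B, is

$$E\,r(V)-\frac{2\varepsilon E(V-U)}{n+2}+O(\varepsilon^2)\le\max\left\{\frac{\bar R+\rho_n}2,\ \bar R-\frac{2\varepsilon\eta}{n+2}\right\}+O(\varepsilon^2),$$

uniformly in $F$. For small $\varepsilon$ the right side is less than $\bar R$, so $d_0$ is not minimax. $\square$

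We can now state the results for a fixed sample size.

**Theorem 3.1.** *Let $l=l_1$.*

*(i) Under the loss (1.1), $d_0$ is minimax over all distribution functions on $\mathbf R$ if and only if $n\ge5$. The same holds over $\mathscr D(h)$ for each $h\in(0,1]$.*

*(ii) Under the loss (1.2) and for each $k\ge2$, $d_0$ is minimax over all continuous distribution functions on $\mathbf R^k$ if and only if $n\ge5$.*

*For $n\ge5$ the minimax risk is $\rho_n$ in all these cases.*

*Proof:* Combine Lemmas 2.1 and 3.3. $\square$

**Theorem 3.2.** *Let $l=l_2$ and $n\ge1$.*

*(i) Under the loss (1.3), $d_0$ is minimax over all distribution functions on $\mathbf R$, and the minimax risk is $\rho_n$.*

*(ii) Under the loss (1.1), $d_0$ is not minimax over $\mathscr D(h)$ for any $h\in(0,1]$, nor over $\mathscr C_k$ for any $k\ge2$. Moreover, $M(\mathscr D(h))>\rho_n$ and $M(\mathscr C_k)>\rho_n$.*

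*Proof:* (i) Given $X_0,\dots,X_n$, the $U_i$ are independent and uniform on the possibly degenerate intervals $[F(X_i-),F(X_i)]$. Let $K'$ be the number of $i\ge1$ with $U_i\le U_0$. The conditional mean of $(U_0,u^0_{K'})$ is then

$$\left(\frac{F(X_0-)+F(X_0)}2,\ \frac{d_0(X_0-)+d_0(X_0)}2\right).$$

Since $l_2$ is jointly convex, Jensen's inequality gives $E\bar L(F,d_0)\le E\,l_2(U_0,u^0_{K'})=\rho_n$. On $\mathscr C_1$ the losses (1.1) and (1.3) agree, because a monotone function has countably many jumps. By the theorem of Mohammadi and van Zwet quoted in Section 1, no estimator has maximum risk below $\rho_n$.

(ii) Let $H(p)=-p\ln p-q\ln q$. Then $r+H$ is a polynomial, so $r'(p)\to\infty$ as $p\uparrow1$. By Lemma 3.3, $d_0$ is not minimax.

For the strict inequalities, put $X_i=U_i$ if $U_i\le1-\varepsilon$ and $X_i=1$ otherwise. The distribution function $F_\varepsilon$ of $X_i$ satisfies $F_\varepsilon(X_0)=X_0$. For a pattern $\sigma$ without ties, let $x_\sigma$ and $y_\sigma$ be the integrals of $X_0$ and $1-X_0$ over the event that $(X_0,\dots,X_n)$ has pattern $\sigma$.

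Write $l_2(x,y)=-x\ln y-(1-x)\ln(1-y)-H(x)$. The first two terms are nonnegative, so we may discard them on patterns with ties and minimize them on each remaining pattern. For every invariant rule $g$ this yields

$$R(F_\varepsilon,g)\ge\sum_\sigma(x_\sigma+y_\sigma)H\left(\frac{x_\sigma}{x_\sigma+y_\sigma}\right)-\int_0^{1-\varepsilon}H(p)\,dp.$$

At $\varepsilon=0$ all $x_\sigma,y_\sigma$ are positive and the right side equals $\rho_n$. The patterns of the $X_i$ and the $U_i$ differ only if two of the $U_i$ exceed $1-\varepsilon$, and $E|X_0-U_0|=\varepsilon^2/2$. Hence $x_\sigma$, $y_\sigma$ and the sum differ by $O(\varepsilon^2)$ from their values at zero. It follows that, uniformly in $g$,

$$R(F_\varepsilon,g)\ge\rho_n+\tfrac12\varepsilon^2\ln(1/\varepsilon)-O(\varepsilon^2).$$

Fix a small $\varepsilon<h$ and apply Lemmas 3.1 and 3.2. $\square$

## 4. The minimax risk under the binomial-entropy loss

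In this section the loss is (1.1) with $l=l_2$, and we measure the increase found in Theorem 3.2(ii). We put $N=n+1$ and let $J\sim B(N,p)$. The letter $C$ and all $O$-terms involve absolute constants only.

Let $\psi=\Gamma'/\Gamma$. We use the standard bounds

$$-\frac1{2j}-\frac1{12j^2}<\psi(j)-\ln j<-\frac1{2j}-\frac1{12j^2}+\frac1{120j^4},\qquad j\ge1. \tag{4.1}$$

Define $f_0\equiv0$, and

$$f_j(z)=j\{\psi(j)-\ln(j+z)\}\quad(j\ge1),\qquad \tau(x)=\sum_{i\ge N}\frac{x^i}i,$$

$$e_N=N\{\ln(N+1)-\psi(N)\}=\tfrac32+O(1/N).$$

We begin with an exact formula for $r_u$. The replacement of logarithms by $\psi$ is familiar from entropy estimation (cf. Grassberger (1988)).

**Lemma 4.1.** *Let $u_i=(i+1+b_i)/(n+2)\in(0,1)$ for $i=0,\dots,n$, and put $s_j=e_N+f_j(b_{j-1})+f_{N-j}(-b_j)$ for $j=0,\dots,N$. Then, for $0<p<1$,*

$$Nr_u(p)=Es_J-Np\,\tau(q)-Nq\,\tau(p), \tag{4.2}$$

$$\frac59P(J=1)-\frac{2N}{9n}P(J=2)\le Np\,\tau(q)\le P(J=0). \tag{4.3}$$

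*Proof:* From $\psi(i+1)-\psi(1)=\int_0^1\{1-(1-x)^i\}x^{-1}dx$ we get

$$E\psi(K+1)-\psi(1)=\int_0^p\frac{1-(1-x)^n}x\,dx=\sum_{i=1}^n\frac{1-q^i}i.$$

Thus $\ln p=E\psi(K+1)-\psi(N)-\tau(q)$. Since $NpEf(K)=E[Jf(J-1)]$,

$$Np\,E\ln(p/u_K)=E\{f_J(b_{J-1})+Je_N/N\}-Np\,\tau(q).$$

Adding the corresponding identity for $Nq\,E\ln\{q/(1-u_K)\}$ gives (4.2).

Next, $p\,\tau(q)=q^NE(N+Y)^{-1}$, where $P(Y=i)=pq^i$ for $i\ge0$. This gives the upper bound in (4.3). By Jensen's inequality, $p\,\tau(q)\ge pq^n/(1+Np/q)$. The lower bound now follows from $1/(1+y)\ge(5-y)/9$ for $y\ge0$. $\square$

The next expansion is a version of the binomial case of Theorem 1 of Komaki (2012) that holds up to the endpoints.

**Lemma 4.2.** *Let $\varphi(p)=1/(1+Np)$. Uniformly in $p\in[0,1]$,*

$$Nr(p)=\frac12-\frac{\varphi(p)+\varphi(q)}{12}+O\left(\frac1N+\varphi(p)^2+\varphi(q)^2\right).$$

*Proof:* Take $b_i=0$ in Lemma 4.1. By (4.1), for all $j\ge0$,

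$$f_j(0)=-\frac12-\frac1{12(j+1)}+O((j+1)^{-2}).$$

It remains to note that

$$E\frac1{J+1}=\frac{1-q^{N+1}}{(N+1)p}=\varphi(p)+O(\varphi(p)^2),$$

$$P(J=0)\le E(J+1)^{-2}\le\min\{1,2(Np)^{-2}\}=O(\varphi(p)^2),$$

and similarly for $N-J$. The endpoints follow by continuity. $\square$

We now correct $d_0$ at extreme counts, a device used by Braess and Sauer (2004) in the binomial problem. Put $a_0=-0.52$, $a_1=-0.12$, $a_2=-1/3$ and

$$a_j=\min\left\{0,\ a_{j-1}+\frac1j\left(\frac2{25}-\frac9{16}a_{j-1}^2\right)\right\},\qquad j\ge3.$$

For $j\ge3$ the sequence increases by at least $0.0175/j$ at each step that does not take it to zero. Hence there is a $j_0$ such that $a_j=0$ for $j\ge j_0$. For $n\ge2j_0+2$ define

$$d^*(t)=u^*_{K(t)},\qquad u_i^*=\frac{i+1+a_i-a_{n-i}}{n+2}. \tag{4.4}$$

The $u_i^*$ are increasing, lie in $(0,1)$ and satisfy $u^*_{n-i}=1-u^*_i$. For smaller $n$ put $d^*=d_0$.

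**Lemma 4.3.** *There is a constant $c\ge1$ such that, for $n\ge2j_0+2$ and $0\le p\le1$,*

$$Nr_{u^*}(p)\le\frac12-\frac1{12(Np+c)}-\frac1{12(Nq+c)}+\frac CN.$$

*Proof:* Let $\beta_1=-5/9$, $\beta_2=2/9$ and $\beta_j=0$ otherwise. Apply Lemma 4.1 with $b_i=a_i-a_{n-i}$, using (4.3) for both $p$ and $q$. This gives

$$Nr_{u^*}(p)\le Es_J^*+C/N,\qquad s_j^*=s_j+\beta_j+\beta_{N-j}=s^*_{N-j}.$$

For $j\le N/2$ we have $b_j=a_j$ and $f_{N-j}(-a_j)=-\frac12+a_j+O(1/N)$. Hence

$$s_j^*=\tfrac12+A_j+O(1/N),\qquad A_j=\tfrac12+a_j+f_j(a_{j-1})+\beta_j.$$

Direct calculation gives $A_0=-0.02$, $A_1<-0.018$ and $A_2<-0.028$. For $j\ge3$ and $-1/3\le z\le0$,

$$-j\ln(1+z/j)\le-z+\frac{z^2}{2j(1-|z|/j)}\le-z+\frac{9z^2}{16j}.$$

By (4.1) and the definition of $a_j$, it follows that

$$jA_j\le\frac2{25}-\frac1{12}+\frac1{1080}<0,\qquad j\ge3.$$

For $j>j_0$, (4.1) gives $A_j=\frac12+f_j(0)\le-1/\{12(j+1)\}$. So there is a $c\ge1$ with $A_j\le-1/\{12(j+c)\}$ for all $j\ge0$. By symmetry,

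$$s_j^*\le\frac12-\frac1{12(j+c)}-\frac1{12(N-j+c)}+\frac CN,\qquad0\le j\le N.$$

Jensen's inequality, and continuity at the endpoints, complete the proof. $\square$

For the lower bounds we use an entropy analogue of the van Trees inequality (cf. Gill and Levit (1995)).

**Lemma 4.4.** *Let $w\ge0$ be continuously differentiable on $[0,1]$, and put $I(w)=\int_{\{w>0\}}pq\,w'(p)^2/w(p)\,dp$. Every possibly randomized estimator $\delta$ of $p$ based on $K\sim B(n,p)$ satisfies*

$$\int_0^1E_p\,l(p,\delta)\,w(p)\,dp\ge\int_0^1r(p)w(p)\,dp-\frac{I(w)}{(n+1)(n+2)}.$$

*Proof:* By homogeneity we may assume that $w$ is a probability density, and we regard $p$ as random. Let $\hat p_K$ be its posterior mean. Integration of $p^{i+1}q^{n-i+1}w'(p)$ by parts gives

$$\hat p_K-u_K^0=\frac{E\{pq\,w'(p)/w(p)\mid K\}}{n+2}.$$

By (2.2), the Bayes risk is $\int rw-E\,l(\hat p_K,u_K^0)$. From $l(x,y)\le(x-y)^2/\{y(1-y)\}$ and Jensen's inequality,

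$$E\,l(\hat p_K,u_K^0)\le\frac1{(n+2)^2}E\left[\left(\frac{pq\,w'(p)}{w(p)}\right)^2\left(\frac1{u_K^0}+\frac1{1-u_K^0}\right)\right].$$

Given $p$, the last factor has mean at most $(n+2)/\{(n+1)pq\}$. $\square$

**Lemma 4.5.** *Let $0<h\le1$ and $\Lambda=\{1+\ln(1/h)\}^{1/3}$. For every invariant rule $g$,*

$$\sup_FR(F,g)\ge\frac1{2N}-\frac{\ln(N/h)}{12N^2}-\frac{C\Lambda}{N^2},$$

*where $F$ ranges over the distribution functions on $\mathbf R$ whose jumps are less than $h$.*

*Proof:* We place an atom of random size at the lower end of the support. Let $W$ have density $2\sin^2(\pi x)$ on $(0,1)$, independently of the $U_i$, and put

$$\theta=he^{-\Lambda W},\qquad X_i=\max(U_i,\theta).$$

Given $\theta$, the $X_i$ are a sample from a distribution function $F_\theta$ with a single jump, of size $\theta<h$. Moreover $V=F_\theta(X_0)=X_0$. The density $\lambda$ of $\ln\theta$ is continuously differentiable, vanishes outside $[\ln h-\Lambda,\ln h]$, and satisfies

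$$\int\frac{\lambda'(y)^2}{\lambda(y)}\,dy=\frac{4\pi^2}{\Lambda^2},\qquad\lambda(y)\le\min\{2,2\pi|y|\}. \tag{4.5}$$

Put $S=\theta/V$ and $K=K(X_0)$. Given $(S,V)$, we have $K\sim B(n,V)$. Given also $K$, the observations not exceeding $V$ form a uniformly chosen subset of the sample. After division by $V$, they are independent copies of the maximum of $S$ and a uniform variable. The remaining observations are distinct and in random order. So the conditional distribution of the pattern given $(K,S,V)$ does not depend on $V$. We may therefore regard $g$ as a randomized function of $(K,S)$, and apply Lemma 4.4 for each value of $S$.

On $\{S=1\}$ the variable $V$ has subdensity $w_1(p)=\lambda(\ln p)$. On $\{S<1\}$ the pair $(S,V)$ has subdensity $w_s(p)=\lambda(\ln(sp))/s$, for $0<s,p<1$. Using $q\le1$ and the substitution $y=\ln(sp)$, we find

$$I(w_1)+\int_0^1I(w_s)\,ds\le\int(1+|y|)\frac{\lambda'(y)^2}{\lambda(y)}\,dy\le\frac{4\pi^2(\Lambda^3+\Lambda)}{\Lambda^2}\le8\pi^2\Lambda.$$

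Consequently

$$E\,R(F_\theta,g)\ge E\,r(V)-8\pi^2\Lambda/N^2. \tag{4.6}$$

The density of $V$ is $P(\theta<p)+\lambda(\ln p)$, which by (4.5) is at most $1+Cq$. Therefore

$$E\varphi(1-V)\le\frac{\ln N+C}N,\qquad E\{\varphi(V)^2+\varphi(1-V)^2\}\le\frac CN.$$

Since $V\ge\max(U_0,he^{-\Lambda})$ and $\varphi(p)\le1/(Np)$, we also have

$$E\varphi(V)\le\frac{1+\ln(1/h)+\Lambda}N.$$

Insert these bounds in Lemma 4.2 and use (4.6). $\square$

When both atoms and higher dimension are allowed, $F(X_0)$ can be kept away from both endpoints.

**Lemma 4.6.** *Let $k\ge2$ and $\alpha\ge1$. There is a prior on $\mathscr D_k$ under which the average risk of every rule is at least the Bayes risk for estimating $p$ from $K\sim B(n,p)$ under the $\mathrm{Beta}(\alpha,\alpha)$ prior.*

*Proof:* Let $\mu$ be the distribution of $(\xi,1-\xi,0,\dots,0)$ with $\xi$ uniform on $(0,1)$, and let $\delta_0$ be the unit mass at the origin. Take the Dirichlet process of Ferguson (1973) with parameter $\nu=(\alpha-1)\delta_0+\alpha\mu$. Under it the mass of a Borel set $B$ is $\mathrm{Beta}(\nu(B),\nu(B^c))$. Given a sample, the posterior is the Dirichlet process whose parameter is $\nu$ plus a unit mass at each observation.

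For $\nu$-almost every $t$ we have $\nu\{x:x\le t\}=\alpha-1$. Given $X_0$, the variable $F(X_0)$ is therefore $\mathrm{Beta}(\alpha,\alpha)$, and $K=K(X_0)$ has the corresponding beta-binomial distribution. Given $X_0,\dots,X_n$, the variable $F(X_0)$ is $\mathrm{Beta}(\alpha+K,\alpha+n-K)$. These are the marginal and posterior distributions of the binomial problem. $\square$

**Theorem 4.1.** *Consider the loss (1.1) with $l=l_2$. As $n\to\infty$, uniformly in $1/n\le h\le1$ and $k\ge2$,*

$$M(\mathscr C_1)=\frac1{2n}-\frac{\ln n}{6n^2}+O(n^{-2}), \tag{4.7}$$

$$M(\mathscr D(h))=\frac1{2n}-\frac{\ln(n/h)}{12n^2}+O\left(\frac{\{1+\ln(1/h)\}^{1/3}}{n^2}\right), \tag{4.8}$$

$$M(\mathscr C_k)=\frac1{2n}-\frac{\ln n}{12n^2}+O(n^{-2}), \tag{4.9}$$

$$M(\mathscr D_k)=\frac1{2n}+O(n^{-2}). \tag{4.10}$$

*The expansions (4.8)–(4.10) also hold for the maximum risk of the estimator $d^*$ in (4.4), whose weights depend on neither $h$ nor $k$.*

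*Proof:* By the theorem of Mohammadi and van Zwet, $M(\mathscr C_1)=\rho_n$. Integrating the expansion in Lemma 4.2 gives (4.7).

For the upper bounds we use (2.1) and Lemma 4.3. In Problems A and B the risk of $d^*$ is $E\,r_{u^*}(V)$, and $V\ge U$ implies

$$E\frac1{N(1-V)+c}\ge\int_0^1\frac{dx}{Nx+c}\ge\frac{\ln N-C}N.$$

In Problem A we also have $V\le U+h$, so for $h\ge1/n$,

$$E\frac1{NV+c}\ge\frac1N\ln\left(1+\frac N{Nh+c}\right)\ge\frac{\ln(1/h)-C}N.$$

The two inequalities together give the upper bound in (4.8), and the first alone gives that in (4.9). For (4.10), drop both negative terms in Lemma 4.3. In each case, replacing $N$ by $n$ changes the bound by $O(n^{-2})$.

The lower bound in (4.8) follows from Lemmas 3.1 and 4.5. That in (4.9) follows from Lemma 3.2 and Lemma 4.5 with $h=1$. For (4.10), take $\alpha=2$ in Lemma 4.6. The density $w(p)=6pq$ has $I(w)=2$, and Lemma 4.2 gives $\int rw=1/(2N)+O(N^{-2})$. Lemma 4.4 completes the proof. $\square$

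*Remark 4.1.* If the jumps are at most $n^{-\gamma}$, with $0\le\gamma\le1$, the coefficient of $-n^{-2}\ln n$ in (4.8) is $(1+\gamma)/12$. It passes through all values between those for $\mathscr D_1$ and $\mathscr C_1$.

*Remark 4.2.* By (2.3) with $(a,b)=(0,1)$, the maximum risk of $d_0$ over $\mathscr D_1$, or over $\mathscr C_k$ with $k\ge2$, is at least $r(1)=\ln\{(n+2)/(n+1)\}$. This is asymptotically twice the minimax risk. So $d^*$ improves on the maximum risk of $d_0$ already in the leading term.

*Remark 4.3.* The proof of Lemma 4.6 applies equally to $l(x,y)=(x-y)^2$. For this loss the binomial estimator $(K+\sqrt n/2)/(n+\sqrt n)$ has constant risk $1/\{4(1+\sqrt n)^2\}$ and is Bayes for $\alpha=\sqrt n/2$ (Hodges and Lehmann (1950)). Hence, for $n\ge4$ and $k\ge2$, the estimator $(K(t)+\sqrt n/2)/(n+\sqrt n)$ is exactly minimax over $\mathscr D_k$ under the loss $\int(F-d)^2dF$.

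*Remark 4.4.* We have not found exactly minimax estimators in the cases of Theorems 3.1 and 3.2 where $d_0$ fails. These are $n\le4$ for $l_1$, and every $n$ for $l_2$ without the midpoint convention. In the latter case the optimality of $d^*$ is asymptotic, to the accuracy stated in Theorem 4.1.
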